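# Adaptive Gradient Methods Can Be Provably as Fast as Cubic Newton with One Scalar Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Can second moments improve the convergence exponent of SGD on non-convex objectives, however its step sizes are scheduled? We show that a single scalar second moment suffices. We run RMSProp with a scalar accumulator, which includes normalized SGD, on a nested learning-rate schedule fixed in advance. For objectives with Lipschitz gradient and Hessian in any fixed dimension, one of the first $\tilde O(\epsilon^{-3/2})$ iterates has gradient norm at most $\epsilon$. This is the exponent of cubic-regularized Newton, obtained without momentum, matrices, function values or line search. The bound extends to arbitrary dimension when the large Hessian eigenvalues occupy a bounded number of scales. Under strong growth it holds with shuffled mini-batches of polylogarithmic size. In contrast, SGD needs $\Omega(\epsilon^{-7/4})$ steps in dimension two for every predetermined step-size sequence. The exponent $3/2$ is optimal among deterministic methods that query only gradients.

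## 1 Introduction

Training a model usually means solving a finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
with smooth, non-convex components. Adaptive gradient methods [2, 3] divide the gradient by the square root of a second moment. They often outperform SGD, but their standard worst-case bounds have the same exponents.

Huang, Zhou, Xu, Wang and Li [1] proposed a way to separate the two. The division makes the first-order decrease of a step linear in the gradient norm, whereas for SGD it is quadratic. From this they derived an $\tilde O(T^{-1/2})$ rate for SHAdaGrad, a shuffled variant of AdaGrad.

Their theorem leaves the question open for two reasons, both explained in Section 3. Its conditioning hypothesis is a form of strong growth, under which SGD already has rate $T^{-1/2}$. That hypothesis also conflicts with the variance lower bound used in the proof.

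We show that linear descent does give a separation, and at the faster rate $T^{-2/3}$. The obstacle is that a long step overshoots in directions of high curvature. Because a normalized step has a known maximal length, this overshoot can be repaired by a schedule that does not know the curvature. Our contributions are as follows.

- **A Newton-type rate.** Scalar RMSProp with a predetermined schedule has rate $\tilde O(T^{-2/3})$ in every fixed dimension, for every decay factor $\beta\in[0,1)$ (Theorem 5.1). The step count depends on the dimension only through the number of scales in the Hessian spectrum.
- **Shuffled mini-batches.** Under strong growth, $\tilde O(\epsilon^{-3/2})$ component gradients suffice, independently of $n$ (Corollary 5.2).
- **A separation from every SGD schedule.** No predetermined step-size sequence gives SGD a rate better than $T^{-4/7}$, even in the plane and without noise. No deterministic gradient-only method beats $T^{-2/3}$ (Theorem 5.4).

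## 2 Related Work

**Analysis for adaptive gradient methods.** AdaGrad-Norm matches the $\epsilon^{-4}$ complexity of SGD up to logarithms [4]. Known advantages of adaptivity concern dimension factors [5], confidence levels [6] or non-uniform smoothness [7]. Under Lipschitz Hessians, RMSProp escapes saddle points [8], and normalized SGD with a momentum correction needs $O(\epsilon^{-7/2})$ samples [9].

**Analysis for shuffling and strong growth.** Shuffled SGD needs $O(\epsilon^{-3})$ epochs for fixed $n$ [10], and the same exponent was recently obtained for Muon [11]. Under strong growth, SGD needs $O(\epsilon^{-2})$ samples [12].

**Methods for Lipschitz Hessians.** Cubic Newton takes $O(\epsilon^{-3/2})$ iterations [13], while steepest descent can take essentially $\epsilon^{-2}$ [14]. Restarted momentum takes $O(\epsilon^{-7/4})$ gradients [15]. This is optimal in unrestricted dimension [16], so a restriction such as our Assumption 2 is necessary. Methods that build Hessian approximations take $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ gradients [17]. We do not improve that dependence on $d$. We show that its exponent in $\epsilon$ is available to a method that only rescales the current gradient.

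**Long and short steps.** The closest work is the Big-Step-Little-Step method of Kelner et al. [18]. It recursively interleaves step sizes for sums of strongly convex functions on fixed orthogonal subspaces, with steps matched to their curvature scales. Telescopic projective integration [19] uses a similar recursion. Davis, Drusvyatskiy and Jiang [20] alternate short steps with Polyak steps near minimizers with quartic growth. Geometric decay of normalized steps is classical [21].

Our schedule combines the recursion of [18, 19] with the decay of [21]. What is new is that one sequence handles unknown scales that change along the trajectory, arbitrary negative curvature, and relative gradient errors.

**Table 1.** Steps needed under Lipschitz gradient and Hessian, with exact gradients and fixed $d\ge2$.

| Method | Uses, besides the current gradient | Steps |
|---|---|---|
| SGD, any predetermined schedule (Theorem 5.4) | nothing | $\Omega(\epsilon^{-7/4})$ |
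| Restarted acceleration [15] | momentum, restart test | $O(\epsilon^{-7/4})$ |
| Newton-type methods [13, 17] | Hessian or its approximation | $\tilde O(\epsilon^{-3/2})$ |
| Nested RMSProp (Theorem 5.1) | one scalar | $\tilde O(\epsilon^{-3/2})$ |

## 3 Notation and Preliminaries

**Notation of objective functions.** Norms are Euclidean or operator norms. A point $x$ is an $\epsilon$-approximate first-order stationary point, or *FSP*, if $\|\nabla f(x)\|\le\epsilon$.

**Notation of random shuffling.** Each epoch cuts a uniformly random permutation of the data into batches of size $B$, where $B$ divides $n$. Steps are numbered consecutively across epochs. The average gradient of the $k$-th batch at $x_k$ is $\hat g_k$. For $B=n$ it is exact.

**Main assumptions.**

**Assumption 1.** There are $\Delta,L,\rho>0$ such that:

1. $f(x_0)-\inf f\le\Delta$;
2. each $\nabla f_i$ is $L$-Lipschitz;
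3. $\nabla^2 f$ is $\rho$-Lipschitz.

Only when $B<n$ do we also use the growth condition
$$\|\nabla f_i(x)\|\le\kappa\|\nabla f(x)\|+\sigma\qquad\text{for all } i,x.\tag{1}$$
The case $\sigma=0$ is *strong growth*. The case $\kappa=0$ is the bounded-gradient assumption of [1].

**Relation to the hypothesis of [1].** Let the columns of $W$ be the $m$ batch gradients of an epoch, and let $s=W\mathbf 1/m$. Assumption 2 of [1] bounds the condition number of $W^\top W$ by $c_\kappa$. Hence
$$m^2\|s\|^2\ge m\lambda_{\min}(W^\top W)\ge \operatorname{tr}(W^\top W)/c_\kappa ,$$
which is strong growth along the run. The rejection step of SHAdaGrad enforces $\operatorname{tr}(W^\top W)\ge c_\sigma^2m^2/(16n)$, where $c_\sigma^2$ is a variance lower bound. Together these give $\|s\|^2\ge c_\sigma^2/(16nc_\kappa)$. Since $s$ approaches the full gradient [1, Lemma 4.1], both conditions cannot persist on a convergent run. We use neither.

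## 4 Core Idea: Nested Learning-Rate Sequences

Fix $\eta>0$ and positive integers $J,N,P$, and put $\eta_{\min}=2^{-J}\eta$. Write $S^N$ for $N$ consecutive copies of a list $S$.

**Definition 1.** For $t\in\{\eta,\eta/2,\dots,\eta_{\min}\}$, define lists of learning rates by
$$S_0(t)=(t)^P,\qquad S_j(t)=S_{j-1}(t)^N\,S_{j-1}(t/2)^N\cdots S_{j-1}(\eta_{\min})^N .$$

By induction, $S_j(t)$ begins with $t$ and has no larger entry. It has at most $P(N(J+1))^j$ entries, and their sum is at most $P(2N)^jt$.

This section outlines the argument by answering two questions. The proofs are in the appendix.

1. How does a fixed schedule remove overshoot at unknown scales?
2. Why does this give the Newton exponent?

### 4.1 Normalization Bounds the Overshoot

Consider a quadratic and an eigendirection of curvature $\lambda>0$. Let $z$ be the displacement from the minimum in that direction. A gradient step with step size $\alpha$ and length at most $t$ satisfies
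$$|z^+|\le\max\{(1-\alpha\lambda)|z|,\ t\}.$$
An unstable step therefore leaves an error of at most $t$, whatever $\lambda$ is. An unnormalized step would multiply the error by about $\alpha\lambda$.

If this direction dominates the gradient, halving $t$ repeatedly drives $z$ down. This is what $S_1$ does for the stiffest scale. The second scale is visible only after the first has been cleaned, so each useful step on it requires a copy of $S_1$. This gives $S_2$. In general, $S_r$ cleans $r$ scales (Lemma C.3).

### 4.2 Linear Descent with Long Steps

After cleaning, the gradient is dominated by directions in which a step of length $\eta$ does not overshoot. That step gains order $\eta\|\nabla f\|$, which is the linear descent sought in [1].

The usual analysis pays $L\eta^2$ for each step, which forces $\eta\lesssim\epsilon/L$. Cleaning recovers this cost. What remains is the gradient error $\rho\eta^2$ of the quadratic model. We can therefore take $\eta\approx\sqrt{\epsilon/\rho}$ and gain about $\epsilon^{3/2}/\sqrt\rho$ in polylogarithmically many steps (Lemma D.1).

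## 5 Nested RMSProp Achieves an $\tilde O(T^{-2/3})$ Convergence Rate

> **Algorithm 1: Nested RMSProp**
>
> **Input:** $x_0$, $\beta\in[0,1)$, and the periodic sequence $(\eta_k)$ that repeats $S_r(\eta)$.
>
> Set $v_{-1}=0$. For $k=0,1,\dots$, receive $\hat g_k$ and set
> $$v_k=\beta v_{k-1}+\|\hat g_k\|^2,\qquad x_{k+1}=x_k-\eta_k\,\hat g_k/\sqrt{v_k},$$
> with $0/0=0$.

The customary factor $1-\beta$ is absorbed into the learning rate. For $\beta=0$ this is normalized SGD, which up to a constant is SHAdaGrad with a memory of one gradient. We call one copy of $S_r(\eta)$ a *cycle*.

**Assumption 2.** There are an integer $r\ge1$ and a number $\tau\ge0$ with the following property. At every $x$, the eigenvalues of $\nabla^2f(x)$ that exceed $\tau$ lie in a union of $r$ intervals of the form $[\lambda/2,\lambda]$.

The intervals are unknown and may depend on $x$. Multiplicities and negative eigenvalues are unrestricted. **The assumption always holds with $r=d$ and $\tau=0$.** In high dimension it describes a spectrum with $r$ groups of outliers above a bulk of size $\tau$.

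Given $\epsilon>0$, choose the following parameters, with $\epsilon/0=\infty$:
$$
\begin{gathered}
w=\lceil 5r/\sqrt{1-\beta}\,\rceil,\qquad G=2\sqrt{L\Delta}+L\sqrt{\epsilon/\rho},\qquad J=\lceil\log_2(2+G/\epsilon)\rceil,\\
N=200w^2,\quad P=w^3J,\quad K=66\cdot4^rw^2,\quad M=KJ+1,\quad \Lambda=P(2N)^r,\\
\theta=(2^{r+1}wM\Lambda)^{-1},\qquad R_0=\min\{\sqrt{\epsilon/\rho},\ \epsilon/\tau\},\qquad \eta=\theta^2R_0,\\
T_\epsilon=MP\,(N(J+1))^r\left\lceil 1+\frac{4\Delta}{\eta\epsilon}+\frac{4\sqrt{2L\Delta}}{\epsilon}\right\rceil .
\end{gathered}\tag{2}
$$

**Theorem 5.1.** Let Assumptions 1 and 2 hold, and use the parameters (2). Suppose that for all $k\le T_\epsilon$,
$$\|\nabla f(x_k)\|>\epsilon\quad\Longrightarrow\quad\|\hat g_k-\nabla f(x_k)\|\le\tfrac\theta8\|\nabla f(x_k)\|.\tag{3}$$
Then $\min_{k\le T_\epsilon}\|\nabla f(x_k)\|\le\epsilon$. Moreover,
$$T_\epsilon\le w^{O(r)}J^{r+6}\left(\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}+\frac{\Delta\tau}{\epsilon^2}+\frac{\sqrt{L\Delta}}{\epsilon}+1\right).$$

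The errors in (3) may be adversarial, and (3) is automatic when $B=n$. In the two leading terms, $L$ enters only through the logarithm $J$.

**Corollary 5.2.** Assume also (1), and put $\bar\kappa=\kappa+2\sigma/\epsilon$. Under random shuffling, (3) holds with probability at least $1-\delta$ if
$$B\ge \frac{2048\,\bar\kappa^2}{\theta^2}\left[d\ln\Big(5+\frac{480\,T_\eps L\eta}{\theta\epsilon}\Big)+\ln\frac{T_\epsilon+1}{\delta}\right].$$
For batches drawn independently with replacement, $B\ge512\bar\kappa^2\theta^{-2}\ln(2(T_\epsilon+1)/\delta)$ suffices. In particular, in fixed dimension and under strong growth, $\tilde O(\kappa^2\epsilon^{-3/2})$ component gradients suffice.

Asymptotically, the schedule needs no information about the problem.

**Corollary 5.3.** Fix $\beta$. For each horizon $T$ there is a schedule, depending only on $T$, with the following property. For every $d$ and every $f$ satisfying Assumption 1 with some constants, Algorithm 1 with exact gradients has
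$$\min_{k\le T}\|\nabla f(x_k)\|\le T^{-2/3+o(1)}\qquad(T\to\infty).$$

Since we use an elaborate schedule, a fair comparison must allow SGD an arbitrary one.

**Theorem 5.4.** There are absolute constants $c,C>0$ such that the following holds for $0<\epsilon\le c$, with objectives satisfying Assumption 1 for $\Delta=L=\rho=C$.

**(a)** Let $T\le c\epsilon^{-7/4}$, and let $\alpha_0,\dots,\alpha_{T-1}\ge0$ be any sequence. There is an objective on $\mathbb R^2$ for which the iterates $x_{k+1}=x_k-\alpha_k\hat g_k$ satisfy $\|\nabla f(x_k)\|\ge2\epsilon$ for all $k\le T$.

**(b)** For every deterministic algorithm that makes at most $c\epsilon^{-3/2}$ gradient queries and no other queries, there is an objective on $\mathbb R$ for which its output is not an FSP.

These objectives have identical components. They satisfy strong growth with $\kappa=1$, and the bounds hold for every batch size and data order.

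## 6 Conclusion

One scalar second moment gives a convergence exponent that no predetermined SGD schedule attains, and that is optimal for deterministic gradient-only methods.

The result concerns exponents. Its overhead is exponential in $r$, its constants are not optimized, and we report no experiments. When the noise does not vanish at stationary points, the required batch grows to the whole data set as $\epsilon\to0$. The gain therefore comes from normalization and not from shuffling. Coordinate-wise normalization and a polynomial dependence on $r$ remain open.

## Appendix A: Notations and Assumptions for the Appendix

### A.1 Notations

Put
$$\alpha_k=\eta_k/\sqrt{v_k},\qquad Z=33w,\qquad \Gamma_{\min}=\epsilon/(4w),\qquad R=M\Lambda\eta .$$
Always $\alpha_k\|\hat g_k\|\le\eta_k$. The *length* of a run of steps is the sum of its learning rates. Thus $M$ cycles move the iterate by at most $R$.

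The parameters (2) satisfy
$$\theta M\Lambda=\frac{2^{-r-1}}w\le\frac1{20},\qquad R\le\frac{\theta R_0}{20},\qquad ZL\eta_{\min}\le\Gamma_{\min},\tag{4}$$
$$1+\frac{2^{r+1}wLR}{\epsilon}\le2^J,\qquad \frac{4\beta^PG^2}{1-\beta}\le\Gamma_{\min}^2.\tag{5}$$
These follow from $LR_0\le G\le(2^J-2)\epsilon$, from $\theta\le1/(400w^2)$, and from $1-\beta\ge25/w^2$, which gives $\beta^P\le e^{-25wJ}$.

### A.2 Assumptions

Appendix C and Lemma D.1 concern a stretch of the algorithm and a quadratic $q$ with Hessian $H$, where $\|H\|\le L$. We assume an orthogonal $H$-invariant decomposition $\mathbb R^d=U_0\oplus\dots\oplus U_r$ such that
$$H|_{U_0}\preceq0,\qquad \tfrac12\lambda_bI\preceq H|_{U_b}\preceq\lambda_bI\quad(1\le b\le r),\qquad L\ge\lambda_1\ge\dots\ge\lambda_r>0 .$$
Some subspaces may be trivial. Write $g_k=\nabla q(x_k)$ and $\zeta_k=\hat g_k-g_k$. At every iterate of the stretch, including the last, we assume
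$$\|\zeta_k\|\le\tfrac\theta2\|\hat g_k\|,\qquad \|g_k\|\ge\epsilon/2,\qquad \beta^Pv_k\le\Gamma_{\min}^2.\tag{6}$$
These conditions are verified in the proof of Theorem 5.1. They imply $\alpha_k\|\zeta_k\|\le\theta\eta_k/2$ and $\alpha_k\|g_k\|\le(1+\theta/2)\eta_k$.

Let $\Pi_b$ project onto $U_b$. At a point with model gradient $g$, define, for $b\ge1$,
$$\gamma=\|\Pi_0g\|,\qquad z_b=(H|_{U_b})^{-1}\Pi_bg,\qquad a_b=\sqrt{z_b^\top Hz_b/\lambda_b},\qquad s_b=\lambda_ba_b .$$
Then $a_b\le\|z_b\|$ and $\|\Pi_bg\|\le s_b$. Moreover,
$$q=q_0+\tfrac12\sum_{b=1}^r\lambda_ba_b^2,$$
where $q_0$ depends only on $\Pi_0x$.

## Appendix B: Existing Lemmas

**Lemma B.1** ([22, 23]). Draw $B$ numbers without replacement from a population in $[-u,u]$. Their mean exceeds the population mean by $t$ with probability at most $e^{-Bt^2/(2u^2)}$.

The mean of $B$ independent centered Euclidean vectors of norm at most $u$ has norm at least $t$ with probability at most $2e^{-Bt^2/(2u^2)}$.

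**Lemma B.2** (equilibrium measure of an interval, see [24]). Let $z$ have density $1/(\pi\sqrt{(z-1)(X-z)})$ on $[1,X]$. For every real $\alpha$,
$$\mathbb E\ln|z-\alpha|\ge\ln\frac{X-1}4,\qquad \mathbb E\ln z=\ln\frac{(\sqrt X+1)^2}4,\qquad \mathbb E\,\frac1z=\frac1{\sqrt X}.$$

## Appendix C: Important Lemmas

**Lemma C.1 (positive curvature).** Consider a run of length at most $\ell$, with all learning rates at most $t$ and $\sum_k\alpha_k\ge\mathcal A\ge0$. For each $b\ge1$,
$$a_b^{\rm end}\le\max\{e^{-\lambda_b\mathcal A/2}a_b^{\rm start},\ t\}+\theta\ell .$$

*Proof.* One step gives $z_b^+=(I-\alpha_kH)z_b-\alpha_k\Pi_b\zeta_k$.

If $\alpha_k\lambda_b\le1$, the eigenvalues of $I-\alpha_kH$ on $U_b$ lie in $[0,1-\alpha_k\lambda_b/2]$.

Otherwise, every eigenvalue $\lambda$ of $H|_{U_b}$ has $\alpha_k\lambda>1/2$, so $|1-\alpha_k\lambda|\le\alpha_k\lambda$. Hence $\|(I-\alpha_kH)z_b\|\le\alpha_k\|g_k\|\le(1+\theta/2)\eta_k$.

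In both cases,
$$a_b^+\le\max\{e^{-\alpha_k\lambda_b/2}a_b,\ \eta_k\}+\theta\eta_k .$$
Induction on the number of steps gives the result. ∎

**Lemma C.2 (non-positive curvature).** Every step satisfies $\gamma(x_k)\le\gamma(x_{k+1})+\|\zeta_k\|$. A run of length at most $\ell$ whose first step size is $\alpha$ satisfies
$$\gamma^{\rm start}\le\gamma^{\rm end}+\theta\ell/\alpha,\tag{7}$$
$$q_0^{\rm end}-q_0^{\rm start}\le-\alpha(\gamma^{\rm start})^2+\theta\ell\,\gamma^{\rm start}.\tag{8}$$

*Proof.* Use an orthonormal eigenbasis of $U_0$. Let $u_k$ be the $i$-th coordinate of $g_k$, with eigenvalue $-\nu\le0$. Then
$$u_{k+1}=(1+\alpha_k\nu)u_k+\nu\alpha_k\zeta_{k,i}.$$
Solving for $u_k$ gives $|u_k|\le|u_{k+1}|+|\zeta_{k,i}|$, which proves the first claim.

Put $e_i=\sum_k\alpha_k|\zeta_{k,i}|$, summed over the run, so that $\|e\|\le\theta\ell$. The recursion gives
$$|u^{\rm end}|\ge(1+\alpha\nu)|u^{\rm start}|-\nu e_i .$$
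Dividing by $1+\alpha\nu$ gives $|u^{\rm start}|\le|u^{\rm end}|+e_i/\alpha$, and (7) follows.

If $\nu>0$, this coordinate changes $q_0$ by
$$-\frac{(u^{\rm end})^2-(u^{\rm start})^2}{2\nu}\le-\frac{|u^{\rm start}|\,(|u^{\rm end}|-|u^{\rm start}|)}{\nu}\le-\alpha(u^{\rm start})^2+|u^{\rm start}|e_i .$$
If $\nu=0$, then $u_k=u$ is constant. The change is $-\sum_k\alpha_ku(u+\zeta_{k,i})$, which obeys the same bound. Summing over $i$ and applying Cauchy–Schwarz gives (8). ∎

**Lemma C.3 (cleaning).** Let $0\le j\le r$ and $\Gamma\ge\Gamma_{\min}$. Suppose a run of $S_j(t_0)$ satisfies:

1. at its start, $s_b\le\max\{\Gamma,Z\lambda_bt_0\}$ for $1\le b\le j$;
2. at all its iterates, including the last, $s_b\le\Gamma$ for $b>j$;
3. at its end, $\gamma\le2^{-j}\Gamma$.

Then at its end, $s_b\le\Gamma$ for all $b$, $\|g\|\le w\Gamma$, and $\sqrt v\le w\Gamma$.

*Proof.* The bound on $\|g\|$ follows from the bounds on $s_b$ and condition 3. We prove the others by induction on $j$.

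*Base case.* Let $j=0$. Condition 2 gives the bounds on $s_b$. Let $Q$ be the largest $\|\hat g_k\|$ among the $P+1$ iterates. By Lemma C.2, $\gamma\le\Gamma+P\theta Q/2$ throughout. Thus
$$Q\le(r+1)\Gamma+(P+1)\theta Q/2\le2r\Gamma+Q/2,$$
so $Q\le4r\Gamma$. By (6), the final accumulator is at most $\Gamma^2+16r^2\Gamma^2/(1-\beta)\le w^2\Gamma^2$.

Now let $j\ge1$. The run consists of *levels* $t=t_0,t_0/2,\dots,\eta_{\min}$, each containing $N$ copies of $S_{j-1}(t)$.

*Step 1: condition 3 passes to the copies.* Suppose a copy satisfies conditions 1 and 2 for $j-1$, with some $\Gamma'\ge\Gamma$. We claim that it also satisfies condition 3.

Otherwise $\gamma>2^{1-j}\Gamma'$ at its end, so it is not the final copy of the run. The induction hypothesis applies with $2^{j-1}\gamma$ in place of $\Gamma'$, and gives $\sqrt v\le2^{j-1}w\gamma$.

Let $t'$ be the next learning rate. The rest of the run is a suffix of $S_j(t')$, so its length is at most $\Lambda t'$. By (7) and (4),
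$$\gamma\le2^{-j}\Gamma+\theta\Lambda\,2^{j-1}w\gamma\le2^{-j}\Gamma+\gamma/2 .$$
This contradicts $\gamma>2^{1-j}\Gamma'$.

*Step 2: each level improves the bounds.* Put $D_b(t)=\max\{\Gamma,Z\lambda_bt\}$. Suppose that at the start of level $t$,
$$s_b\le D_b(t)\qquad(1\le b\le j).\tag{9}$$
For $t=t_0$ this is condition 1.

The level has length at most $\Lambda t$, and $\theta\Lambda\le1$. Lemma C.1 therefore gives $s_j\le2D_j(t)$ throughout the level.

Apply Step 1 and the induction hypothesis to the copies in order, with $\Gamma'=2D_j(t)$. Condition 1 holds for the first copy by (9). It holds for each later copy by the conclusion for its predecessor. Consequently, every copy except possibly the first begins with a step size of at least $t/(2wD_j(t))$.

Since $N-2\ge6wZ$, the step sizes of this level that precede its last copy sum to at least $3Zt/D_j(t)$. For $b\le j$, this is at least $3Zt/D_b(t)$.

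Apply Lemma C.1 from the start of the level. Use $e^{-3y/2}\le1-3y/4$ with $y=Z\lambda_bt/D_b(t)\in[0,1]$. At every iterate of the last copy, we obtain
$$s_b\le\max\{D_b(t)-\tfrac34Z\lambda_bt,\ \lambda_bt\}+\lambda_bt\le D_b(t/2)\qquad(1\le b\le j),\tag{10}$$
where the second inequality uses $Z\ge4$. This establishes (9) for the next level.

*Step 3: the final copy.* By (4), $D_b(\eta_{\min}/2)=\Gamma$. So (10) and condition 2 give $s_b\le\Gamma$ for all $b$ throughout the final copy. Applying the induction hypothesis to that copy with $\Gamma$ gives $\sqrt v\le w\Gamma$. ∎

## Appendix D: Convergence Rate of Nested RMSProp

**Lemma D.1 (sufficient descent).** In the setting of A.2, let $x^{(0)},\dots,x^{(M)}$ be the boundaries of $M$ consecutive cycles. Put $\Phi_q=q+\eta\|\nabla q\|$. For some $1\le c_1\le M$,
$$\Phi_q(x^{(c_1)})\le\Phi_q(x^{(0)})-\eta\epsilon/2 .$$

*Proof.* A superscript $(c)$ denotes evaluation at $x^{(c)}$. Call an index $b$ *far* if $a_b^{(0)}>(Z-1)\eta$. Let $F$ be the largest $s_b^{(0)}$ over far indices, or $0$ if there is none.

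By Lemma C.1 and (4), at all times
$$a_b\le\max\{a_b^{(0)},\eta\}+\eta .\tag{11}$$
Thus $s_b\le2F$ for far indices, and $s_b\le Z\lambda_b\eta$ for the others. For $c\ge1$, define
$$\Gamma_c=\max\{\Gamma_{\min},\ 2F,\ 2^r\gamma^{(1)},\dots,2^r\gamma^{(c)}\}.$$
Lemma C.3 with $j=r$ gives
$$s_b^{(c)}\le\Gamma_c,\qquad \|g^{(c)}\|\le w\Gamma_c,\qquad \alpha^{(c)}\ge\frac{\eta}{w\Gamma_c}.\tag{12}$$
By (6), it follows that $\Gamma_c\ge\epsilon/(2w)>\Gamma_{\min}$.

*Choice of endpoint.* The quantity $\gamma$ varies by at most $LR$. Hence (5) gives $\Gamma_M\le2^J\Gamma_1$. Since $M=KJ+1$, there are $c_0\ge1$ and $c_1=c_0+K\le M$ with $\Gamma_{c_1}\le2\Gamma_{c_0}$. Put $\Gamma=\Gamma_{c_0}$. Then $\alpha^{(c)}\ge\eta/(2w\Gamma)$ for $c_0\le c<c_1$.

*Possible increases.* By (11) and (12), for every $b$,
$$\tfrac12\lambda_b\big[(a_b^{(c_1)})^2-(a_b^{(0)})^2\big]\le s_b^{(c_1)}\big(a_b^{(c_1)}-a_b^{(0)}\big)_+\le4\eta\Gamma .\tag{13}$$
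Summing (8) over the cycles and using (4) gives
$$q_0^{(c_1)}-q_0^{(0)}\le\eta\|g^{(0)}\|+\eta\Gamma-\frac{\eta}{2w\Gamma}\sum_{c=c_0}^{c_1-1}(\gamma^{(c)})^2.\tag{14}$$
Also $\eta\|g^{(c_1)}\|\le2w\eta\Gamma$. The term $\eta\|g^{(0)}\|$ cancels in the difference of $\Phi_q$. The remaining positive terms sum to at most
$$(4r+1+2w)\eta\Gamma\le3w\eta\Gamma .$$
We now find a negative term of magnitude at least $4w\eta\Gamma$. Since $\Gamma>\Gamma_{\min}$, one of two cases holds.

*Case 1: $\Gamma=2^r\gamma^{(c')}$ for some $1\le c'\le c_0$.* By (7), (12) and (4), every $c\ge c'$ satisfies
$$\gamma^{(c)}\ge2^{-r}\Gamma-\theta M\Lambda w\Gamma=2^{-r-1}\Gamma .$$
The subtracted term in (14) is therefore at least $K\eta\Gamma/(8w4^r)\ge4w\eta\Gamma$.

*Case 2: $\Gamma=2\lambda_ba$ for a far index $b$, where $a=a_b^{(0)}$.* The step sizes before $x^{(c_1)}$ sum to at least $\mathcal A=K\eta/(2w\Gamma)$. Since $K\ge8wZ$, we have $\lambda_b\mathcal A/2\ge Z\eta/a$. Moreover,
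$$a(1-e^{-Z\eta/a})\ge\frac{aZ\eta}{a+Z\eta}\ge\frac{(Z-1)\eta}2 .$$
Lemma C.1 now gives $a_b^{(c_1)}\le a-(Z-3)\eta/2$. For this index, the left side of (13) is at most
$$-\lambda_ba(Z-3)\eta/4=-(Z-3)\eta\Gamma/8\le-4w\eta\Gamma .$$

In both cases $\Phi_q$ decreases by at least $w\eta\Gamma\ge\eta\epsilon/2$. ∎

**Proof of Theorem 5.1.** Suppose $\|\nabla f(x_k)\|>\epsilon$ for all $k\le T_\epsilon$. Put $\Phi=f+\eta\|\nabla f\|$. Smoothness gives $\|\nabla f\|^2\le2L(f-\inf f)$, so
$$\Phi(x_0)-\inf f\le\Delta+\eta\sqrt{2L\Delta}\le2\Delta+L\eta^2/2.\tag{15}$$
We inductively divide the run into stages of at most $M$ cycles, each decreasing $\Phi$ by at least $\eta\epsilon/4$.

Let $y$ begin a stage, so that $\Phi(y)\le\Phi(x_0)$. By (15), $\|\nabla f(y)\|\le2\sqrt{L\Delta}+L\eta$. The next $M$ cycles remain within distance $R$ of $y$. Since $\eta+R\le R_0$, they satisfy $\|\nabla f\|\le G$. The same holds in all earlier stages. By (3), we therefore have $v_k\le4G^2/(1-\beta)$, and (5) gives the third condition of (6).

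Obtain $H$ from $\nabla^2f(y)$ by replacing its eigenvalues in $(0,\tau]$ with zero. Define
$$q(x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12(x-y)^\top H(x-y).$$
Assumption 2 supplies the decomposition of A.2: assign each positive eigenvalue to one interval, and lower any upper endpoint exceeding $L$ to $L$.

On the ball of radius $R$ about $y$, (4) gives
$$\|\nabla f-\nabla q\|\le\tau R+\rho R^2/2\le\theta\epsilon/8 .$$
Together with (3), this yields $\|g_k\|\ge\epsilon/2$ and
$$\|\zeta_k\|\le\tfrac\theta4\|\nabla f(x_k)\|\le\tfrac\theta2\|\hat g_k\|.$$
Thus (6) holds. On the same ball,
$$|\Phi-\Phi_q|\le(R+\eta)\theta\epsilon/8\le\eta\epsilon/4,$$
and $\Phi(y)=\Phi_q(y)$. Lemma D.1 provides a cycle boundary at which $\Phi$ has decreased by at least $\eta\epsilon/4$. End the stage there.

Within $T_\epsilon$ steps we obtain more than $4(\Delta+\eta\sqrt{2L\Delta})/(\eta\epsilon)$ stages. Since $\Phi\ge\inf f$, this contradicts (15).

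The bound on $T_\epsilon$ follows from (2), using $MP\le w^{O(r)}J^2$ and $\theta^{-1}\le w^{O(r)}J^2$. ∎

**Proof of Corollary 5.2.** Under shuffling, $x_k$ and its batch are dependent, so we use a bound that is uniform in $x$.

All iterates lie within $T_\epsilon\eta$ of $x_0$. Cover this ball by an $h$-net with $h=\theta\epsilon/(48L)$ and at most $(1+2T_\epsilon\eta/h)^d$ points. At a net point $y$ with $\|\nabla f(y)\|\ge\epsilon/2$, condition (1) gives $\|\nabla f_i(y)\|\le\bar\kappa\|\nabla f(y)\|$.

Each batch is marginally a uniform subset. Apply Lemma B.1 in each direction of a $1/2$-net of the unit sphere. The batch error at $y$ then exceeds $\theta\|\nabla f(y)\|/16$ with probability at most
$$5^d\exp\big(-B\theta^2/(2048\bar\kappa^2)\big).$$
By a union bound, with probability at least $1-\delta$ this happens for none of these net points and none of the $T_\epsilon+1$ batches.

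If $\|\nabla f(x_k)\|>\epsilon$, the nearest net point has gradient norm at least $\epsilon/2$. Smoothness bounds the batch error at $x_k$ by
$$\tfrac\theta{16}\|\nabla f(x_k)\|+3Lh\le\tfrac\theta8\|\nabla f(x_k)\| .$$

For independent batches, condition on $x_k$ and use the second part of Lemma B.1 with $u=2\bar\kappa\|\nabla f(x_k)\|$. A union bound over $k$ finishes the proof. ∎

**Proof of Corollary 5.3.** For large $T$, use (2) with $r=\lceil\ln\ln T\rceil$, $\tau=0$ and $L=\rho=\Delta=\ln T$. Take the smallest $\epsilon\in\{2^{-i}:i\ge0\}$ with $T_\epsilon\le T$. The factor multiplying $\epsilon^{-3/2}$ in Theorem 5.1 is $\exp(O((\ln\ln T)^2))$, so $\epsilon\le T^{-2/3+o(1)}$. Every fixed objective satisfies Assumptions 1 and 2 with these parameters once $T$ is large enough. ∎

## Appendix E: Lower Bounds

We first build a function that slopes only near prescribed points. Constructions of this kind appear in [14, 25].

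**Lemma E.1.** Let $\epsilon\le1$, let $\mathcal P\subset\mathbb R$ be finite, and put $U=\mathcal P+[-\sqrt\epsilon,\sqrt\epsilon]$. There is a smooth function $\phi_{\mathcal P}$ such that:

- $\phi_{\mathcal P}'=-2\epsilon$ on $\mathcal P$;
- $-2\epsilon|U|\le\phi_{\mathcal P}\le0$, where $|U|$ is the Lebesgue measure of $U$;
- $\phi_{\mathcal P}=0$ to the left of $\min\mathcal P-2\sqrt\epsilon$;
- its second and third derivatives are bounded by an absolute constant.

*Proof.* Let $\omega$ be a fixed smooth probability density supported in $[-1,1]$, rescaled to $[-\sqrt\epsilon,\sqrt\epsilon]$. Take
$$\phi_{\mathcal P}(t)=-2\epsilon\int_{-\infty}^t(\mathbf 1_U*\omega).$$
The first three properties are immediate. The last follows from $\|\omega'\|_1=O(\epsilon^{-1/2})$ and $\|\omega''\|_1=O(\epsilon^{-1})$. ∎

**Proof of Theorem 5.4(b).** Answer every query with $-2\epsilon$. Let $\mathcal P$ contain the starting point, the queries and the output. Then $\phi_{\mathcal P}$ is consistent with all answers and has derivative $-2\epsilon$ at the output. Its range has length at most $4\epsilon^{3/2}|\mathcal P|=O(1)$. ∎

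**Proof of Theorem 5.4(a).** We show that a schedule either descends a gentle slope too slowly or is unstable on some quadratic. In the second case, the instability carries the iterate to the top of a much higher slope.

*Step 1: the first slope.* Put
$$A=\epsilon^{-1/2},\qquad t_k=2\epsilon\sum_{i<k}\alpha_i,\qquad \Sigma_k=\sum_{i<k}\min\{\alpha_i,A\}.$$
Started at $0$, gradient descent on $\phi_{\{t_0,\dots,t_k\}}$ visits $t_0,\dots,t_k$. The range of this function has length at most $4\epsilon^{3/2}+4\epsilon^2\Sigma_k$.

If $\Sigma_T\le\epsilon^{-2}$, this proves the theorem. Otherwise, let $k_0\le T$ be the first index with $\Sigma_{k_0}>\epsilon^{-2}$. Put $\phi=\phi_{\{t_0,\dots,t_{k_0}\}}$. Its range has length at most $12$.

*Step 2: an unstable curvature.* Define
$$y_k(\lambda)=\prod_{i<k}(1-\alpha_i\lambda),\qquad Y_k(\lambda)=\max\{\epsilon^{-1},|y_0(\lambda)|,\dots,|y_k(\lambda)|\}.$$
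We claim that some $\lambda\in[1/A,1]$ and $k<k_0$ satisfy
$$|y_{k+1}(\lambda)|\ge(1+3\lambda)Y_k(\lambda).\tag{16}$$
Suppose not. Then $\ln|y_{k_0}(\lambda)|\le\ln(1/\epsilon)+3\lambda k_0$ throughout $[1/A,1]$.

Fix $X\in[4,A]$, and put $\lambda=1/z$ with $z$ as in Lemma B.2. For every $\alpha$,
$$\mathbb E\ln|1-\alpha/z|\ge\ln\frac{\sqrt X-1}{\sqrt X+1}\ge-\frac4{\sqrt X}.$$
For $\alpha\ge3X$, this expectation is at least $\ln2$. Let $\mathcal N(t)=\#\{i<k_0:\alpha_i\ge t\}$. Taking expectations in the assumed bound gives
$$\mathcal N(3X)\ln2\le\ln(1/\epsilon)+7k_0/\sqrt X .$$
Using $\mathcal N(t)\le k_0$ for $t\le12$, we obtain
$$\Sigma_{k_0}=\int_0^A\mathcal N(t)\,dt=O\big(k_0\sqrt A+A\ln(1/\epsilon)\big).$$
Since $k_0\le c\epsilon^{-7/4}$ and $\epsilon\le c$, this is smaller than $\epsilon^{-2}$ when $c$ is small. The contradiction proves (16).

*Step 3: the second slope.* Fix $\lambda$ and $k$ from (16). Put $Y=Y_k(\lambda)$ and $D=\lambda Y\ge\epsilon^{-1/2}$. Then $|y_{k+1}(\lambda)|\ge Y+3D$. Let
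$$\mathcal P'=\Big\{|y_{k+1}(\lambda)|+2\epsilon\sum_{k<i<j}\alpha_i:\ k<j\le T\Big\}.$$
Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define an even function by
$$\psi(y)=\int_0^{|y|}\lambda t\,\chi\Big(\frac{t-Y}{D}\Big)\,dt+\phi_{\mathcal P'}(|y|).$$
It equals $\lambda y^2/2$ on $[-Y,Y]$. Since $\lambda t\le2D$ on $[Y,Y+D]$ and $D\ge1$, its second and third derivatives are bounded by an absolute constant.

The term $\phi_{\mathcal P'}(|y|)$ vanishes for $|y|\le Y+D$. Beyond that point, the integral is constant and at least $\lambda Y^2/2\ge\epsilon^{-3/2}/2$. Also $\phi_{\mathcal P'}\ge-4\epsilon^{3/2}T\ge-4c\epsilon^{-1/4}$. Hence $\psi\ge0$, while $\psi(1)\le1/2$.

Set $f_i(x,y)=\phi(x)+\psi(y)$ for all $i$, and start at $(0,1)$. Assumption 1 holds with absolute constants.

Through step $k_0$, the first partial derivative equals $-2\epsilon$. The second coordinate follows $y_i(\lambda)$ through step $k+1$. From then on, its absolute value runs through $\mathcal P'$, where $|\psi'|=2\epsilon$. Since $k+1\le k_0$, every iterate through step $T$ has gradient norm at least $2\epsilon$. ∎
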